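\documentclass[amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Zo}{Z_{\rm opt}}
\newcommand{\yo}{y_{\rm opt}}

\begin{document}

\title{Capacity fluctuations bound the optimum in ensembles of regulatory motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When one controller regulates $N$ targets with random kinetic parameters, the capacity $\log_2 Z$ of the motif is a random variable. We ask what the bulk of its distribution reveals about the best capacity, $\log_2\Zo$, that any choice of parameters can achieve. We assume small noise and independent, identically distributed targets, with arbitrary response and noise functions. For a fixed ensemble in which $\Zo$ grows as $\sqrt N$, we prove that $\Zo^2\ge\avg{Z}^2+4N\Var Z$ to leading order in $N$, and that no better bound follows from the limiting mean and variance. Under the same growth condition, the upper tail of $Z^2$ obeys a sharp binomial Chernoff bound at every $N$. For every ensemble and every $N$, the variance inequality holds with a universal constant in place of $4$, provided the optimum is allowed one extra target. Finally, we take Hill targets of index $2$ with uniformly distributed dissociation constants, and let first $N$ and then the input range diverge. The mean capacity falls arbitrarily far below the optimum, while the error of the estimate based on mean and variance tends to about $0.145$ bits.
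\end{abstract}

\maketitle

\section{Introduction}

Molecular noise limits the number of distinct responses that a regulator can elicit from its targets. The capacity of the input-output channel measures this limit, and maximizing it over kinetic parameters yields predictions for the design of regulatory circuits \cite{tcb,twb}. With many targets the maximization is difficult, and recent numerical work reaches about thirty of them \cite{lawson}.

Crisanti, De Martino and Fiorentino \cite{cdf} proposed to draw the parameters at random instead. For one controller with $N$ targets, they derived a Gaussian approximation for the number $Z$ of distinguishable output states. In their simulations the distribution of $Z$ is narrow, and its mean is close to the optimum. They also noted that their approximation cannot locate the optimum, since a Gaussian has no upper edge.

Here we ask whether the width of the distribution and its distance from the optimum are related. We find that they are. At large $N$, the two parameters of the Gaussian give a sharp lower bound on the optimum. The extremal ensemble is one in which each target is either ideal or silent, and this ensemble also has the largest exponential moments of $Z^2$ at every $N$. Both results assume that the optimal $Z$ grows as $\sqrt N$, as it does in the models of \cite{cdf}. We then remove this assumption and prove a version of the variance bound that is uniform over all ensembles and all $N$, at the price of a worse constant and a small remainder.

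Variability and optimality have also been related through the Hessian of the information at its maximum \cite{bauer,lawson,palmer}. That analysis is local and starts from a known optimum, whereas ours needs no expansion around it. Standard variance bounds do not give the relation we seek. The Bhatia--Davis inequality \cite{bd}, $\Var Z\le\avg Z(\Zo-\avg Z)$, is weaker by a factor of order $N$. The usual bounds for self-bounding functions \cite{blm} do not vanish when the mean reaches the optimum. Our tools include Maurey's factorization theorem \cite{maurey}, a reweighting step from optimal experimental design \cite{stt} and the Efron--Stein decomposition \cite{es}. The tail bound extends Hoeffding's bound for sums \cite{hoeffding} to a nonlinear statistic.

Section II defines the model and Sec.~III states the general results, which are proved in Sec.~IV. In Sec.~V we apply them to the Hill ensembles of \cite{cdf}, and in Sec.~VI we discuss their scope. Three lemmas are proved in the appendices.

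\section{Background}

A controller at level $x\in[x_{\min},x_{\max}]$ regulates $N$ non-interacting targets. Target $i$ has parameters $\theta_i$ in an admissible set $\Theta$, and its level is Gaussian with mean $\overline g(x;\theta_i)$ and variance $\sigma^2(x;\theta_i)$. In the small noise approximation, the mutual information maximized over the input distribution is $I^\star=\log_2Z$, where \cite{twb,cdf}
\begin{equation}\label{Z}
Z=\int dx\,\sqrt{F(x)},\qquad F=\sum_{i=1}^Nf_i,\qquad
f_i(x)=f(x;\theta_i)=\frac{[\partial_x\overline g(x;\theta_i)]^2}{2\pi e\,\sigma^2(x;\theta_i)}.
\end{equation}
We take \eqref{Z} as the definition of the model. The function $f$ can be any finite, non-negative, jointly measurable function for which
\begin{equation}
\Zo=\Zo(N)=\sup_{\theta_1,\dots,\theta_N\in\Theta}Z
\end{equation}
is positive and finite. Different targets may have equal parameters. We write $I^\star_{\rm opt}=\log_2\Zo$.

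An \emph{ensemble} is obtained by drawing the $\theta_i$ independently from a distribution $Q$ on $\Theta$, and $\avg{\cdots}$ denotes the corresponding average. Put
\begin{equation}\label{defs}
\mu(x)=\avg{f(x;\theta)},\qquad y_Q=\int dx\,\sqrt{\mu},\qquad
D(\theta)=\int dx\,\frac{f(x;\theta)}{\sqrt{\mu(x)}},\qquad \Delta_z=\frac14\Var D.
\end{equation}
Note that $\avg D=y_Q$. To leading order, the Gaussian of \cite{cdf} has mean $\sqrt N y_Q$ and variance $\Delta_z$. We set $0/0=0$ throughout. Almost surely, the points where $\mu=0$ do not contribute to $Z$, and we omit them from integrals that involve $\mu$.

Let $\yo$ be the supremum of $y_Q$ over finitely supported $Q$. For any motif, $Z/\sqrt N$ is the value of $y_Q$ at the empirical distribution of its parameters. Conversely, the weights of a finitely supported $Q$ can be rounded down to multiples of $1/N$, with a relative error that vanishes as $N$ grows. Hence
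\begin{equation}\label{yopt}
\yo=\sup_N\frac{\Zo(N)}{\sqrt N}=\lim_{N\to\infty}\frac{\Zo(N)}{\sqrt N}.
\end{equation}
This quantity is finite, for instance, when $f$ is bounded.

\section{Problem statement and proof strategy}

We first ask which values of the optimum are compatible with a given mean and variance. At large $N$ the answer is complete.

\begin{theorem}\label{t1}
Let $\yo<\infty$ and fix $Q$. As $N\to\infty$, one has $\avg Z/\sqrt N\to y_Q$ and $\Var Z\to\Delta_z$, and $Z-\avg Z$ converges in law to a centred Gaussian of variance $\Delta_z$. Moreover,
\begin{equation}\label{main}
\yo^2\ \ge\ y_Q^2+4\Delta_z .
\end{equation}
Conversely, any finite $\yo>0$, $y_Q>0$ and $\Delta_z\ge0$ that satisfy \eqref{main} are realized by some $\Theta$, $f$ and $Q$.
\end{theorem}

In terms of quantities that can be sampled, this reads
\begin{equation}\label{estimate}
I^\star_{\rm opt}\ \ge\ \tfrac12\log_2\left(\avg Z^2+4N\Var Z\right)-o(1).
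\end{equation}
Although $Z$ fluctuates only by an amount of order one, its variance thus detects motifs whose $Z$ exceeds the mean by an amount of order $\sqrt N$.

Equality holds in the \emph{all-or-none ensemble}. There each target has a fixed profile $f$ with probability $q$ and is silent ($f=0$) otherwise, so that $Z^2/\yo^2$ is binomial. This ensemble is extremal well beyond the Gaussian range. Let $d(u\|q)=u\ln\frac uq+(1-u)\ln\frac{1-u}{1-q}$.

\begin{theorem}\label{t2}
Let $\yo<\infty$ and $y_Q>0$, and put $W=Z^2/\yo^2$ and $q=y_Q^2/\yo^2$. For every $N$ and every $\beta\ge0$,
\begin{equation}\label{mgf}
\avg{e^{\beta W}}\le(1-q+qe^\beta)^N,
\end{equation}
with equality in the all-or-none ensemble. Consequently, for $q\le u\le1$,
\begin{equation}\label{tail}
{\rm Prob}(W\ge Nu)\le e^{-Nd(u\|q)} .
\end{equation}
Also, any distribution $\Pi$ on $\Theta^N$ under which $W$ has mean at least $Nu$ satisfies $D_{\rm KL}(\Pi\|Q^N)\ge Nd(u\|q)$.
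\end{theorem}

Theorem~\ref{t1} concerns a fixed ensemble. It does not cover motifs in which only a few targets are sensitive to each value of $x$, as happens when the steepness of the responses grows with $N$. The next result covers these too, and it involves the true optimum at finite $N$.

\begin{theorem}\label{t3}
There is a universal constant $C$ such that, for all $\Theta$, $f$, $Q$ and $N$,
\begin{equation}\label{finite}
\Var Z\le\frac CN\left(\Zo(N)^2-\avg Z^2\right)+4e^{-\sqrt N/4}\avg Z^2 .
\end{equation}
In particular, for a universal $c>0$,
\begin{equation}\label{plusone}
\Zo(N+1)^2\ge\avg Z^2+cN\Var Z .
\end{equation}
\end{theorem}

The value $C=1/4$ suggested by Theorem~\ref{t1} is not admissible. Take $k$ profiles with disjoint supports and $\int dx\sqrt f=1$. Let each target pick one of them uniformly with probability $q$, and be silent otherwise. As $k\to\infty$, $Z$ itself becomes binomial and $\Zo=N$, so that $N\Var Z/(\Zo^2-\avg Z^2)\to q/(1+q)$. Letting $N\to\infty$ and then $q\to1$ shows that $C\ge1/2$.

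Theorems~\ref{t1} and~\ref{t2} rest on the existence of one input distribution that controls all admissible targets at once. This is a case of Maurey's theorem \cite{maurey}, of which Appendix~A gives a short proof.

\begin{lemma}\label{l1}
If $\yo<\infty$, there is a probability density $p(x)$ such that $\int dx\,f(x;\theta)/p(x)\le\yo^2$ for all $\theta\in\Theta$.
\end{lemma}

Such a density says nothing when $\Zo$ is much smaller than $\sqrt N\yo$. We therefore prove Theorem~\ref{t3} by building a good motif from two random ones, through recombination and duplication of targets. The gain is controlled by the part of the variance that comes from single targets and from pairs. We then show that, up to the remainder in \eqref{finite}, this part is at least a fixed fraction of the total.

\section{Analytical results}

\subsection{Mean and variance at large $N$}

We prove Theorem~\ref{t1}. By the Cauchy--Schwarz inequality and Lemma~\ref{l1},
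\begin{equation}\label{cs}
\left(\int dx\,f(x;\theta)\,\varphi(x)\right)^2\le\yo^2\int dx\,p(x)f(x;\theta)\,\varphi(x)^2
\end{equation}
for any function $\varphi$. Taking $\varphi=\mu^{-1/2}$ and averaging gives $\avg{D^2}\le\yo^2$. Since $\avg{D^2}=y_Q^2+4\Delta_z$, this is \eqref{main}. In particular $\Delta_z$ is finite, and $\mu$ is finite almost everywhere.

At fixed $x$, the law of large numbers gives $F/N\to\mu$ almost surely and in mean, and also $\max_if_i/N\to0$ almost surely. As $\langle\sqrt{F/N}\rangle\le\sqrt\mu$, dominated convergence yields $\avg Z/\sqrt N\to y_Q$.

For the fluctuations, let $R=Z-\sum_iD(\theta_i)/(2\sqrt N)$. Let $R_i$ be the same expression with target $i$ omitted and the factor $\sqrt N$ unchanged. Then
\begin{equation}
R-R_i=\int dx\,f_i\varphi_i,\qquad \varphi_i=\frac1{\sqrt F+\sqrt{F-f_i}}-\frac1{2\sqrt{N\mu}}.
\end{equation}
The Efron--Stein inequality states that $\Var R\le\sum_i\avg{(R-R_i)^2}$ whenever each $R_i$ is a function of the variables other than $\theta_i$ \cite{es,blm}. With \eqref{cs}, it gives
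\begin{equation}
\Var R\le\yo^2\int dx\,p\avg{T_N},\qquad T_N=\sum_if_i\varphi_i^2\le1+\frac F{4N\mu}.
\end{equation}
At fixed $x$ we have $T_N\le(F/N)\max_iN\varphi_i^2\to0$ almost surely. The displayed bound makes $T_N$ uniformly integrable, so $\avg{T_N}\to0$, and it also gives $\avg{T_N}\le5/4$. Hence $\Var R\to0$. The claims about $\Var Z$ and the limit law now follow from the central limit theorem for the $D(\theta_i)$.

For the converse, take the all-or-none ensemble with $\int dx\sqrt f=\ell$. Then $D=\ell/\sqrt q$ with probability $q$ and $D=0$ otherwise, so that
\begin{equation}
y_Q^2=q\ell^2,\qquad4\Delta_z=(1-q)\ell^2,\qquad\yo=\ell .
\end{equation}
This realizes every case of equality in \eqref{main}. Now add to $\Theta$ a profile that $Q$ never draws, with support disjoint from the first and with $\int dx\sqrt f=\ell'$. This raises $\yo^2$ to $\ell^2+\ell'^2$ and realizes all other cases. \qed

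An explicit ensemble reaches the level promised by \eqref{main}. If $y_Q>0$, let $dQ'=D^2dQ/\avg{D^2}$, which is one step of a multiplicative design algorithm \cite{stt}. Its mean profile satisfies $\sqrt{\mu'}\ge\avg{fD}/\sqrt{\mu\avg{D^2}}$ by Cauchy--Schwarz. Integrating over $x$ gives $y_{Q'}^2\ge y_Q^2+4\Delta_z$.

\subsection{Upper tail}

We prove Theorem~\ref{t2}. Rescale $f$ so that $\yo=1$, and let $\beta>0$. By Lemma~\ref{l1}, each $f_i/p$ has integral at most one. Put $a=\sqrt\mu/p$, so that $\int dx\,p\,a=\sqrt q$.

Let $v(x)>0$ be any function on $\{\mu>0\}$ with $\int dx\,p/v=1/\beta$. The Cauchy--Schwarz inequality bounds $W$ by a sum of independent terms,
\begin{equation}
\beta W\le\sum_i\int dx\,\frac{f_i}p\,v .
\end{equation}
Apply Jensen's inequality to each measure $(f_i/p)\,dx$, placing its missing mass at $v=0$. After averaging we get
\begin{equation}\label{step}
\avg{e^{\beta W}}\le\left[1+\int dx\,p\,a^2(e^v-1)\right]^N .
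\end{equation}

It remains to choose $v$. For $\kappa>0$ and $a>0$ define
\begin{equation}
\chi(a)=\min_{v>0}\left[a^2(e^v-1)+\frac{\kappa^2}v\right],
\end{equation}
which extends continuously to $\chi(0)=0$. The minimizer $v(a)$ solves $a\,v\,e^{v/2}=\kappa$, so it decreases with $a$. Therefore
\begin{equation}
\chi'(a)=2a(e^v-1)=4\kappa\,\frac{\sinh(v/2)}v
\end{equation}
decreases with $a$, and $\chi$ is concave.

We take $v(x)=v(a(x))$. At each $x$, $1/v$ decreases continuously from $\infty$ to $0$ as $\kappa$ grows, and $1/v\le1+2a/\kappa$. We can thus fix $\kappa$ so that $\int dx\,p/v=1/\beta$. Concavity, followed by the trial value $v=\beta$, gives
\begin{equation}
\int dx\,p\,a^2(e^v-1)+\frac{\kappa^2}\beta=\int dx\,p\,\chi(a)\le\chi(\sqrt q)\le q(e^\beta-1)+\frac{\kappa^2}\beta .
\end{equation}
Inserting this in \eqref{step} proves \eqref{mgf}.

Both $-\ln{\rm Prob}(W\ge Nu)$ and $D_{\rm KL}(\Pi\|Q^N)$ are at least $\beta Nu-\ln\avg{e^{\beta W}}$, by Markov's inequality and the Gibbs variational principle respectively. Using \eqref{mgf} and optimizing over $\beta\ge0$ gives $Nd(u\|q)$. \qed

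\subsection{Variance at finite $N$}

We prove Theorem~\ref{t3}. Write $\gamma=\Zo/N$. Here and in the appendices, $C$ denotes a universal constant that may change from line to line.

\subsubsection{Duplicating targets}

In a given motif, assign to target $i$ the share $G_i=\int dx\,f_i/\sqrt F$, so that $\sum_iG_i=Z$. Replace each target $i$ by $k_i^2$ copies of itself, where $k_i\ge0$ and $k_i^2$ is an integer. By Cauchy--Schwarz, the new motif has
\begin{equation}\label{copies}
Z'=\int dx\,\Big(\sum_ik_i^2f_i\Big)^{1/2}\ge\sum_ik_iG_i .
\end{equation}
The case $k_i\in\{0,1\}$ has two consequences. First, deleting target $i$ lowers $Z$ by at most $G_i$. Second, a motif with $n\ge N$ targets has $Z\le n\gamma$, as one sees by keeping its $N$ largest shares.

Now start from $N$ targets and take integers $k_i\ge1$. Then $\sum_ik_iG_i\le\gamma\sum_ik_i^2$. With $a_i=G_i/(2\gamma)$, this can be rearranged as
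\begin{equation}
\gamma\sum_i\left[(a_i-1)^2-(k_i-a_i)^2\right]\le\Zo-Z .
\end{equation}
If $a_i<2$, choose $k_i=1$, so that the bracket vanishes. Otherwise choose the integer nearest to $a_i$, so that the bracket is at least $3a_i^2/16$. Every motif with $N$ targets therefore satisfies
\begin{equation}\label{large}
\sum_{i:\,G_i\ge4\gamma}G_i^2\le22\,\gamma\,(\Zo-Z).
\end{equation}

\subsubsection{Recombining two motifs}

Fix two motifs $(\theta_i^+)$ and $(\theta_i^-)$. Form the motif $(\theta_i^{\epsilon_i})$, where the $\epsilon_i$ are independent signs with means $z_i\in[-\frac12,\frac12]$. Let ${\rm E}_z$ be the average over signs and let $\Psi(z)={\rm E}_zZ\le\Zo$. We shall show that the slopes $c_i=\partial_i\Psi(0)={\rm E}_0[\epsilon_iZ]$ satisfy
\begin{equation}\label{slopes}
\sum_ic_i^2\le C\gamma\,[\Zo-\Psi(0)] .
\end{equation}
The reason is that $\Psi$ cannot bend quickly, so a large slope would carry it above $\Zo$. The required curvature bound is proved in Appendix~B.

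\begin{lemma}\label{l2}
Let $F_0,b_1,\dots,b_N\ge0$, let $\xi_i\in\{0,1\}$ be independent with means $\eta_i\in[\frac14,\frac34]$, and let $\psi(\eta)={\rm E}\,(F_0+\sum_i\xi_ib_i)^{1/2}$. For all real $v_i$,
\[
\sum_{i,j}|v_iv_j\,\partial_i\partial_j\psi|\le C\sum_iv_i^2\,\partial_i\psi .
\]
\end{lemma}

We apply the lemma at each $x$, with $F_0=\sum_i\min(f_i^+,f_i^-)$ and $b_i=|f_i^+-f_i^-|$. The variable $\xi_i$ indicates that the larger of $f_i^\pm$ was chosen, so $\eta_i=(1\pm z_i)/2$. Moreover,
\begin{equation}
\partial_i\psi\le{\rm E}_z\big[b_i/\sqrt F\,\big|\,\xi_i=1\big]\le4\,{\rm E}_z\big[f_i/\sqrt F\big].
\end{equation}
Integrate over $x$, and use \eqref{large} for the shares of size at least $4\gamma$. If all $|v_i|\le1$, we obtain
\begin{equation}
\Big|\sum_{i,j}v_iv_j\partial_i\partial_j\Psi(z)\Big|\le C\sum_iv_i^2\,{\rm E}_zG_i\le C\left[\gamma|v|^2+\Zo-\Psi(z)\right],
\end{equation}
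where $|v|^2=\sum_iv_i^2$.

The function $H(\tau)=\gamma|v|^2+\Zo-\Psi(\tau v)$ is thus non-negative on $[0,\frac12]$ and obeys $H''\le A^2H$, for a universal $A\ge4$. Variation of constants gives
\begin{equation}
0\le H(\tfrac12)\le H(0)\cosh(A/2)+A^{-1}H'(0)\sinh(A/2).
\end{equation}
With $B=A\coth(A/2)\ge4$, this says that
\begin{equation}
\sum_iv_ic_i\le B\left[\gamma|v|^2+\Zo-\Psi(0)\right].
\end{equation}
Choose $v_i=c_i/(2B\gamma)$ when $|c_i|\le8\gamma$, and $v_i=0$ otherwise. It follows that the slopes with $|c_i|\le8\gamma$ contribute at most $4B^2\gamma[\Zo-\Psi(0)]$ to $\sum_ic_i^2$.

For the other slopes, recall that deleting a target costs at most its share, while adding one never lowers $Z$. Hence $|c_i|\le{\rm E}_0G_i\le4\gamma+{\rm E}_0[G_i\mathbf 1_{G_i\ge4\gamma}]$. If $|c_i|>8\gamma$, this implies $c_i^2\le4\,{\rm E}_0[G_i^2\mathbf 1_{G_i\ge4\gamma}]$. Summing and using \eqref{large} completes the proof of \eqref{slopes}.

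\subsubsection{Averaging over the ensemble}

Write $Z=\sum_SZ_S$ for the Efron--Stein decomposition \cite{es}. The term $Z_S$ depends only on the $\theta_i$ with $i\in S$ and has zero mean in each of them. With $V_n=\sum_{|S|=n}\avg{Z_S^2}$, one has $\Var Z=\sum_{n\ge1}V_n$.

Draw all $2N$ parameters $\theta_i^\pm$ independently from $Q$. Then $\avg{\Psi(0)}=\avg Z$, and
\begin{equation}
c_i=\sum_{S\ni i}2^{-|S|}\sum_{\epsilon\in\{\pm\}^S}\epsilon_i\,Z_S(\theta^\epsilon)
\end{equation}
is a sum of orthogonal terms. Therefore $\sum_i\avg{c_i^2}=\sum_nn2^{-n}V_n\ge(V_1+V_2)/2$, and \eqref{slopes} gives
\begin{equation}\label{low}
V_1+V_2\le C\gamma\,(\Zo-\avg Z)\le\frac CN\left(\Zo^2-\avg Z^2\right).
\end{equation}
The higher orders are handled by the following fact, proved in Appendix~C.

\begin{lemma}\label{l3}
For every ensemble and every $N$, one has $\Var Z\le V_1+CV_2+4e^{-\sqrt N/4}\avg Z^2$.
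\end{lemma}

Together with \eqref{low}, this proves \eqref{finite}. To obtain \eqref{plusone}, duplicate the target with the largest share in any motif. By \eqref{copies},
\begin{equation}
\Zo(N+1)\ge\left(1+\frac{\sqrt2-1}N\right)\Zo(N).
\end{equation}
Since $N^2e^{-\sqrt N/4}$ is bounded, the remainder in \eqref{finite} is at most $C[\Zo(N+1)^2-\Zo(N)^2]/N$. \qed

\section{Results for Hill ensembles}

We now test how informative \eqref{estimate} is in the model simulated in \cite{cdf}. There $\overline g=x^h/(x^h+K^h)$, and $\sigma^2$ is proportional to $\overline g+x(\partial_x\overline g)^2$. We fix the Hill index $h$ and let $\theta=K$ range over $[x_{\min},x_{\max}]$, with $x_{\min}>0$. Up to a constant factor, which cancels from all differences of capacities,
\begin{equation}\label{hill}
f=\frac{f_0}{1+xf_0},\qquad f_0=\frac{h^2}{x^2}\,\phi\Big(h\ln\frac xK\Big),\qquad\phi(t)=\frac{e^t}{(1+e^t)^3}.
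\end{equation}
On a fixed range, $f$ is bounded above and away from zero. Hence $I^\star_{\rm opt}-\avg{I^\star}$ tends to $\delta=\log_2(\yo/y_Q)$ as $N\to\infty$.

\begin{theorem}\label{t4}
(i) On a fixed range, $\Zo=\sqrt N\yo\,[1-O(N^{-2})]$. Every $Q$ with infinite support has $\Delta_z>0$, and hence $\delta>0$.

(ii) Let $h>1$, and let $x_{\max}\to\infty$ at fixed $x_{\min}$. For log-uniform $K$, $\delta\to0$. For uniform $K$, $\delta=\frac12\log_2\ln x_{\max}+O(1)$, whereas
\begin{equation}\label{ratio}
\frac{y_Q^2+4\Delta_z}{\yo^2}\longrightarrow\frac{(1+s)^2}{1+2s}\,\pi s\cot\pi s,\qquad s=\frac1{2h}.
\end{equation}
\end{theorem}

For $h=2$ the limit is $25\pi/96$. The estimate \eqref{estimate} then misses the optimum by about $0.145$ bits, although the error of the mean diverges. For $h=5$ it misses by about $0.018$ bits. Part (i) shows that the approach of the mean to the optimum seen in \cite{cdf} stops at a positive distance. The divergence in part (ii) is very slow, and does not conflict with the small gaps found there at moderate $x_{\max}$.

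\begin{proof}
(i) For any $Q$, the function $D(K)$ is positive and real-analytic on $(0,\infty)$, and it vanishes as $K\to\infty$. It therefore takes each value finitely often in $[x_{\min},x_{\max}]$. Thus $\Delta_z=0$ forces $Q$ to have finite support, an argument familiar from \cite{smith}.

By weak compactness, some $Q$ attains $\yo$. By \eqref{main} it has $\Delta_z=0$, so its support is finite. Its weights form an interior maximum of a smooth function on a simplex. Rounding them to multiples of $1/N$ with the same sum therefore lowers $y_Q$ by $O(N^{-2})$.

(ii) Let $\Lambda=\ln(x_{\max}/x_{\min})$ and $X=x_{\max}-x_{\min}$. For $0\le\alpha<1$, a beta integral gives
\begin{equation}
b(\alpha)=\int_{-\infty}^\infty dt\,\phi(t)e^{-\alpha t}=\frac{(1+\alpha)\pi\alpha}{2\sin\pi\alpha},\qquad b(0)=\frac12 .
\end{equation}
The substitution $t=h\ln(x/K)$ then yields
\begin{equation}\label{ints}
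\int f_0\,x\,dx=\frac h2,\quad\int f_0\frac{dK}K=\frac h{2x^2},\quad
\int f_0\,dK=\frac{h\,b(2s)}x,\quad\int f_0\sqrt x\,dx=\frac{h\,b(s)}{\sqrt K},
\end{equation}
where all integrals run over $(0,\infty)$. Also $f_0/(1+h^2/x)\le f\le f_0$.

Below, $\omega_1,\omega_2,\omega_3$ denote functions that are bounded uniformly in $x_{\max}$ and tend to $1$ when their argument $w$ satisfies $w\to\infty$ and $x_{\max}/w\to\infty$. In each case the limit follows from \eqref{ints} by dominated convergence in $t$. The average over $\ln w$ of any positive power of such a function tends to $1$.

By Cauchy--Schwarz, every $Q$ has $y_Q^2\le\Lambda\int dx\,x\mu\le h\Lambda/2$. The log-uniform ensemble has $\mu=h\,\omega_1(x)/(2\Lambda x^2)$, so its $y_Q^2$ is asymptotic to $h\Lambda/2$. Thus $\yo^2\sim h\Lambda/2$, and $\delta\to0$ for that ensemble.

The uniform ensemble has $\mu=h\,b(2s)\,\omega_2(x)/(Xx)$. Here $\omega_2$ is also bounded away from zero, because one of the intervals $[x/2,x]$ and $[x,2x]$ lies in the range once $x_{\max}\ge4x_{\min}$. Hence $y_Q$ stays between two positive constants, which gives the claim about $\delta$. Finally,
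\begin{equation}
D(K)=\sqrt{\frac{hX}{b(2s)K}}\;b(s)\,\omega_3(K),\qquad\avg{D^2}\sim\frac{h\,b(s)^2}{b(2s)}\,\Lambda .
\end{equation}
The ratio in \eqref{ratio} therefore tends to $2b(s)^2/b(2s)$, which is the stated expression.
\end{proof}

\section{Discussion}

The results link two numerical findings of \cite{cdf}: random motifs are nearly optimal, and the annealed capacity $\log_2\avg Z$ is close to the quenched one. The second is explained there by the smallness of $\Var Z/\avg Z^2$. By Theorem~\ref{t1}, this ratio is at most $(4^\delta-1)/(4N)$ to leading order, where $\delta=\log_2(\yo/y_Q)$. An ensemble that is nearly optimal on average must therefore be narrow. Theorem~\ref{t3} shows that this persists, up to a constant and a small remainder, when the ensemble changes with $N$.

Theorem~\ref{t2} bears on the suggestion in \cite{cdf} that tuning parameters may be costly. The relative entropy between a tuned and an untuned distribution is a standard measure of the information that selection or control must supply \cite{hledik,dcd}. Taking $u=1$ shows that closing a gap of $\delta$ bits of capacity requires at least $2\delta$ bits \emph{per target}, however the tuned parameters are correlated.

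All our statements concern the small noise formula \eqref{Z} with independent targets. We have not evaluated the constant in Theorem~\ref{t3}, and the proof gives one too large for numerical use at small $N$. Its best value, which is at least $1/2$, remains open. We also do not know whether the remainder in \eqref{finite} can be dropped. Any extension to interacting targets or to finite noise will need more than diminishing returns. If $\sqrt F$ is replaced by $\min(F,1)$, an all-or-none ensemble with $q=1/N$ has a variance comparable to $\Zo^2$, and the factor $1/N$ is lost.

\section*{Appendix A. The minimax input distribution}

We prove Lemma~\ref{l1}. Choose finite mixtures $\mu_n$ of admissible profiles with $\int dx\sqrt{\mu_n}\to\yo$. Since $(\mu_n+\mu_m)/2$ is also a finite mixture, Minkowski's inequality gives
\begin{equation}
\yo^2\ge\left(\int dx\,\frac{\sqrt{\mu_n}+\sqrt{\mu_m}}2\right)^2+\left(\int dx\,\frac{|\sqrt{\mu_n}-\sqrt{\mu_m}|}2\right)^2 .
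\end{equation}
So $\sqrt{\mu_n}$ converges in $L^1$, and its limit is $\yo\,p$ for a probability density $p$. For an admissible $f$ and $\varepsilon>0$, the function $(\mu_n+\varepsilon f)/(1+\varepsilon)$ is again a finite mixture. Letting $n\to\infty$ gives $\int dx\,(\yo^2p^2+\varepsilon f)^{1/2}\le\yo\sqrt{1+\varepsilon}$. Subtracting $\yo$ and dividing by $\varepsilon$, we find
\begin{equation}
\int dx\,\frac f{(\yo^2p^2+\varepsilon f)^{1/2}+\yo\,p}\le\frac\yo2 .
\end{equation}
Monotone convergence as $\varepsilon\to0$ completes the proof. \qed

\section*{Appendix B. The curvature bound}

We prove Lemma~\ref{l2}, using the representation
\begin{equation}\label{lap}
\sqrt F=\int_0^\infty(1-e^{-tF})\,d\nu(t),\qquad d\nu=\frac{dt}{2\sqrt\pi\,t^{3/2}}.
\end{equation}
Discard the indices with $b_i=0$, and order the others so that $b_1\ge b_2\ge\cdots$. Put $w_i(t)=1-e^{-tb_i}$. Then $\psi=\int(1-L)\,d\nu$, where
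\begin{equation}
L(t)=e^{-tF_0}\prod_i(1-\eta_iw_i).
\end{equation}
Each factor of the product is decreasing in $t$ and lies in $[\frac14,1]$. Also $w_i\ge tb_i/2$ for $tb_i\le1$. Hence
\begin{equation}
|\partial_i\partial_j\psi|\le16\int Lw_iw_j\,d\nu,\qquad
\partial_i\psi\ge\int Lw_i\,d\nu\ge\frac{J_i}{4\sqrt\pi},\qquad J_i=b_i\int_0^{1/b_i}\frac{L\,dt}{\sqrt t}.
\end{equation}
It suffices to bound $\int L\,(\sum_i|v_i|w_i)^2\,t^{-3/2}dt$ by $C\sum_iv_i^2J_i$. Let $k=k(t)$ be the number of indices with $tb_i\ge1$. At the cost of a factor $2$, we can treat the sums over $i>k$ and $i\le k$ separately.

For $i>k$, differentiation gives $-tL'/L\ge(4e)^{-1}\sum_{j>k}tb_j$. Using $w_i\le tb_i$ and Cauchy--Schwarz,
\begin{equation}
L\Big(\sum_{i>k}|v_i|w_i\Big)^2\le4e\,(-tL')\sum_{i>k}v_i^2\,tb_i .
\end{equation}
The corresponding integral is at most $4e\sum_iv_i^2b_i\int_0^{1/b_i}(-L')\sqrt t\,dt$. Integration by parts bounds this by $2e\sum_iv_i^2J_i$.

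For $i\le k$, we use $w_i\le1$ and $\sum_{n\ge1}n^{-2}<2$ to write
\begin{equation}
\Big(\sum_{i\le k}|v_i|w_i\Big)^2\le2\sum_{i\le k}(k-i+1)^2v_i^2 .
\end{equation}
Let $t_i=1/(2b_i)$. For $i\le j\le k$ one has $w_j(t)-w_j(t_i)\ge e^{-1/2}-e^{-1}>1/5$. Each of these $k-i+1$ factors of $L$ therefore shrinks by at least a factor $19/20$ between $t_i$ and $t$. It follows that $(k-i+1)^2L(t)\le CL(t_i)$. Integrating over $t\ge1/b_i$, the coefficient of $v_i^2$ is at most $C\sqrt{b_i}\,L(t_i)$. Since $J_i\ge\sqrt{2b_i}\,L(t_i)$, the lemma follows. \qed

\section*{Appendix C. Single targets and pairs control the variance}

We prove Lemma~\ref{l3}. The case $N=1$ is trivial, so let $N\ge2$. By \eqref{lap},
\begin{equation}
Z=\int dx\,d\nu(t)\,\Big[1-\prod_iu(\theta_i)\Big],\qquad u(\theta)=e^{-tf(x;\theta)} .
\end{equation}
For two points $(x,t)$ and $(x',t')$, with corresponding functions $u$ and $u'$, define
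\begin{equation}
U=\avg u,\qquad U'=\avg{u'},\qquad\avg{uu'}=UU'\left(1+\frac rN\right).
\end{equation}
The component of $\prod_iu(\theta_i)$ indexed by $S$ is $U^{N-|S|}\prod_{i\in S}(u(\theta_i)-U)$. Writing $\iint$ for integration over both points, we get
\begin{equation}\label{two}
\Var Z-V_1=\iint(UU')^N\left[\Big(1+\frac rN\Big)^N-1-r\right],\qquad
V_2=\frac{N-1}{2N}\iint(UU')^Nr^2 .
\end{equation}
To justify the exchange of integrals, note that each $V_n$ is a finite linear combination of averaged products of conditional means of $Z$. These are finite, and Tonelli's theorem applies to each. We split the first integral in \eqref{two} into three regions.

\emph{Region 1: $r\le1$.} The bracket is at most $e^r-1-r\le r^2$, so the contribution is at most $4V_2$.

In the two other regions $r>1$, and we bound the integrand by $\avg{uu'}^N$.

\emph{Region 2: $r>1$ and $\min(U,U')<1-1/(4\sqrt N)$.} We use $\avg{uu'}\le\min(U,U')$ twice. First, it gives $\avg{uu'}^N\le e^{-\sqrt N/4}$. Second, together with $r>1$ it shows that $U^N$ and $U'^N$ are at most $(1+1/N)^{-N}\le1/2$. The integrand is thus at most $4e^{-\sqrt N/4}(1-U^N)(1-U'^N)$. The integral of this bound over all pairs of points is $4e^{-\sqrt N/4}\avg Z^2$.

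\emph{Region 3: $r>1$ and $\min(U,U')\ge1-1/(4\sqrt N)$.} Fix $x$, $x'$ and the ratio $t/t'$, and let $s=t+t'$ vary. Along this ray the measure is proportional to $s^{-2}ds$. The functions $U$, $U'$ and $\avg{uu'}$ are non-increasing, and $r$ is continuous with $r(0)=0$. Suppose that the ray meets Region 3, and let $s_0$ be its first point with $r=1$. The contribution of the ray is at most
\begin{equation}\label{ray}
\int_{s_0}^\infty\avg{uu'}^N\frac{ds}{s^2}\le\frac e{s_0}\,(UU')^N\Big|_{s_0}.
\end{equation}
For $s\le s_0$, both $U$ and $U'$ are at least $1-1/(4\sqrt N)\ge3/4$. Consider
\begin{equation}
\Gamma(s)=N\avg{(1-u)(1-u')}=r\,UU'+N(1-U)(1-U').
\end{equation}
We have $\Gamma(s_0)\ge9/16$. Since $1-u$ and $1-u'$ are concave in $s$ and vanish at $0$, it follows that $\Gamma\ge9/64$ on $[s_0/2,s_0]$. The last term of $\Gamma$ is at most $1/16$ there, so $r\ge5/64$ on that interval. Hence
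\begin{equation}
\int_{s_0/2}^{s_0}(UU')^Nr^2\,\frac{ds}{s^2}\ge\Big(\frac5{64}\Big)^2\frac1{s_0}\,(UU')^N\Big|_{s_0}.
\end{equation}
Comparing with \eqref{ray} and integrating over rays, we see that Region 3 contributes at most $CV_2$. \qed

\end{document}
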